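# Nonlinear Moments as Complete Invariants: The Exosystems That Determine the Volterra Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments of a linear system at infinitely many points determine its transfer function. The obvious nonlinear analogue is false: stable polynomial systems with different input-output maps can have the same steady-state response to every sinusoid. This paper identifies the exosystems for which moments do determine the system. We call an exosystem *complete* if its moments at infinitely many input gains determine the Volterra series at the origin of every smooth nonresonant system, of any order. We prove that completeness is equivalent to an algebraic condition on the exosystem alone. If the condition fails, some stable polynomial system with a nonzero Volterra series has zero moment at every gain. The condition holds for almost every polynomial exosystem of degree at least two that has a full-rank linear output and more states than outputs. For these exosystems, each Volterra term of a system of bounded order is determined by an explicit finite number of gains and Taylor coefficients. We also give a planar polynomial exosystem at which one moment determines the Volterra series of every single-input system with hyperbolic linearization. No scalar exosystem has this property. As an illustration, the pendulum is shown to be complete, whereas the harmonic and Duffing oscillators are not.

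**Keywords.** moment, nonlinear frequency response, invariance equation, Volterra series, identifiability, differential algebra, moment matching

**MSC codes.** 93B30, 93B11, 93C10, 34C45, 12H05

## 1. Introduction

The moments of a linear system $\dot x=Ax+Bu$, $y=Cx$ are the values of its transfer function and of the derivatives of that function. Since a rational function is fixed by infinitely many of its values, moments form a complete invariant of the input-output behavior. This is why the frequency response can stand in for the system in analysis, identification, and model reduction [1].

For a nonlinear system $\dot x=f(x,u)$, $y=h(x)$ and an exosystem $\dot\omega=s(\omega)$, $u=l(\omega)$, Astolfi [3] defined the moment as $h\circ\pi$, where $\pi$ solves the invariance equation $D\pi(\omega)s(\omega)=f(\pi(\omega),l(\omega))$. Park, Jang, Astolfi, Shim, and Lee [13] showed that, under a spectral condition called the strip condition, the moment is well defined as a contact class even if $\pi$ is not unique. When their spectral ratio $k$ is infinite, this class amounts to a formal power series. One of the directions they leave open is the study of a nonlinear system through a moment analogue of the frequency response.

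Such a study requires the moments to retain the system, and the moments at harmonic oscillators do not. Consider the exponentially stable system of order four
$$
\Big(\frac d{dt}+1\Big)^4v=u,\qquad y=v\,\dddot v-\dot v\,\ddot v. \tag{1.1}
$$
If $u$ is a sinusoid of any amplitude and frequency, then so is the steady state of $v$, and the steady-state output is zero. The input-output map is nevertheless nonzero. Two questions arise.

- *Can the moments at a finite-dimensional exosystem determine nonlinear systems of every order?*
- *If so, exactly which exosystems have this property?*

Nonlinear frequency responses have been defined through the steady-state response to a sinusoid [14, 11], and the system (1.1) shows that this response is not a complete invariant. Volterra kernels are usually measured with multitone signals, the orders being separated by varying the amplitude [5]. This gives the kernels at finitely many frequencies for each signal. For generic bilinear systems, steps do not suffice for identification, while pulses of varying width do [16]. The recovery of a model from one experiment, given a dictionary of admissible terms, is studied in [4].

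The closest results concern universal inputs. Each analytic system admits an analytic input that separates its distinguishable states [17]. Sontag and Wang [15] proved that there are smooth inputs that do so for all analytic systems at once, and that no analytic input does. The obstruction is that a system can generate a copy of a known signal and cancel it. Signals produced by a polynomial exosystem appear especially easy to cancel, and Proposition 4.2 confirms that they usually can be cancelled at any finite set of gains.

We therefore keep the exosystem fixed and let the gain $a$ in $u=a\,l(\omega)$ range over an infinite set. The object to be determined is the Volterra series, that is, the Taylor expansion of the zero-state input-output map. The systems are smooth and nonresonant with the exosystem, which is automatic when $k=\infty$. No bound on their order, and no minimality or genericity, is assumed.

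Both questions are answered in this setting. Theorem 3.2 gives a necessary and sufficient condition on a smooth exosystem for its moments to determine the Volterra series. Theorem 4.1 shows that the condition is typical. For a single input, almost every planar quadratic exosystem with a nonzero linear output satisfies it, whatever its linearization. Theorem 4.3 dispenses with the gains: the single flat-equivalence class of [13] at the exosystem
$$
\dot\omega_1=-\sqrt2\,\omega_1\omega_2,\qquad \dot\omega_2=-\omega_2^2(1+\omega_2)^2,\qquad u=\omega_1 \tag{1.2}
$$
determines the Volterra series of every single-input system with hyperbolic linearization. We know of no earlier characterization of this kind.

Three ideas are borrowed. We use the bilinear realization of a Volterra term [6]. The sufficiency proof adapts an elimination argument of Deneufchâtel, Duchamp, Hoang Ngoc Minh, and Solomon [8] for the linear independence of Chen's iterated integrals [7]. The necessity proof uses a determinant of filtered signals, as in dynamic regressor extension [2].

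Section 2 formulates the problem, and Section 3 characterizes the complete exosystems. Section 4 treats polynomial exosystems and single moments. Section 5 derives consequences for contact classes of finite order, for Hankel ranks, and for a single output trajectory. Section 6 compares three oscillators, and Section 7 concludes. Three technical lemmas are proved in the appendices.

**Notation.** The spectrum of $A$ is $\sigma(A)$. Smooth means $\mathcal C^\infty$, and in algebraic formulas a smooth map stands for its Taylor series at the origin. The polynomials, rational functions, and formal power series in $\omega$ are denoted by $\mathbb C[\omega]$, $\mathbb C(\omega)$, and $\mathbb C[[\omega]]$, and $\hat K$ is the field of fractions of $\mathbb C[[\omega]]$. A *form* is a homogeneous polynomial. For a multi-index $\beta$, we write $u^\beta=\prod_iu_i^{\beta_i}$ and $|\beta|=\sum_i\beta_i$. Subalgebras contain $\mathbb C$.

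## 2. Preliminaries and problem formulation

We study the interconnection of
$$
\dot x=f(x,u),\qquad y=h(x), \tag{2.1}
$$
$$
\dot\omega=s(\omega),\qquad u=a\,l(\omega), \tag{2.2}
$$
where $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, $\omega\in\mathbb R^\nu$, and $a\in\mathbb R$ is a constant *gain*. The maps $f,h,s,l$ are smooth and vanish at the origin. Put $A:=D_xf(0,0)$, $S:=Ds(0)$, and $L:=Dl(0)$. Let $X:=\sum_is_i\,\partial/\partial\omega_i$ be the derivative along the exosystem, and let $X_j$ be the derivative along the part of $s$ that is homogeneous of degree $j$. The invariance equation reads
$$
X\pi=f(\pi,a\,l),\qquad\pi(0)=0. \tag{2.3}
$$

The system is *nonresonant up to order $R$* if no sum of $j$ eigenvalues of $S$, repetitions allowed, belongs to $\sigma(A)$ for $1\le j\le R$. It is *nonresonant* if this holds for all $R$. In that case (2.3) has a unique formal solution $\hat q=\sum_{j\ge1}p_j$, with $p_j$ homogeneous of degree $j$ [13, Section 2]. Writing $q_j:=p_1+\dots+p_j$, one obtains $p_j$ by equating $X_1p_j-Ap_j$ with the part of degree $j$ of $f(q_{j-1},al)-Xq_{j-1}$. We call $\hat m:=h\circ\hat q$ the *moment at the gain $a$*.

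If the strip condition of [13] holds with $k=\infty$, the system is nonresonant, and $\hat m$ and the flat-equivalence class of $h\circ\pi$ determine each other [13, Section 5.1]. This covers every hyperbolic $A$ when $\sigma(S)\subset i\mathbb R$, and every Hurwitz $A$ when $S$ has no eigenvalue with negative real part.

By induction, $p_j$ is a polynomial in $a$ of degree at most $j$ that vanishes at $a=0$. The same is true of the part of degree $j$ of $\hat m$. Hence
$$
\hat m(\omega;a)=\sum_{N\ge1}a^Nm_N(\omega),\qquad m_N\in\mathbb R[[\omega]], \tag{2.4}
$$
and the moment vanishes at infinitely many gains if and only if every $m_N$ is zero.

Let $u$ be a bounded piecewise continuous input on $[0,T]$. Let $x(t;a)$ and $y(t;a)$ be the response to the input $au$ from $x(0)=0$, which exists and is smooth in $a$ for small $|a|$. The *Volterra terms* are the operators
$$
Y_N[u](t):=\frac1{N!}\,\frac{\partial^Ny}{\partial a^N}(t;0),\qquad N\ge1,
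$$
and their collection is the *Volterra series*. If $f$ and $h$ are analytic, the series $\sum_Na^NY_N[u]$ converges to the output for small $|a|$.

To treat several classes of systems together, fix a set $\mathcal B$ of multi-indices with $0\in\mathcal B$. A system is of *type $\mathcal B$* if the Taylor series of $f$ has the form $\sum_{\beta\in\mathcal B}f_\beta(x)u^\beta$. The choice $\mathcal B=\{|\beta|\le1\}$ covers input-affine systems, and the set of all multi-indices covers all systems.

**Definition 2.1.** The exosystem is *complete for type $\mathcal B$* if any two nonresonant systems of type $\mathcal B$, of arbitrary orders, whose moments agree at infinitely many gains have the same Volterra series. It is *complete* if this holds with $\mathcal B$ the set of all multi-indices.

Two systems are compared by running them in parallel and subtracting one component of their outputs. This preserves type and nonresonance. In the proofs we may therefore take one system with a scalar output and ask whether its Volterra terms vanish.

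We end this section with a linear description of $Y_N$ and $m_N$. Fix $N\ge1$, and let $\mathcal J$ be the space of complex polynomials in $(x,a)$ modulo those monomials whose total degree exceeds $N$. Its dimension is $M=\binom{n+N+1}{N}$. For $\beta\in\mathcal B$, define
$$
\mathcal M_\beta\phi:=a^{|\beta|}\,D_x\phi\,f_\beta .
$$
These operators act on $\mathcal J$, because $f_0(0)=0$ and so none of them lowers the total degree. They vanish for $|\beta|>N$. A subspace of $\mathcal J$ is called *invariant* if every $\mathcal M_\beta$ maps it into itself. Let $V$ be the smallest invariant subspace that contains $h$.

For $\phi\in\mathcal J$, let $e(\phi)\in\mathbb C$ be the coefficient of $a^N$ in $\phi(0,a)$. For a nonresonant system, let $Z(\phi)\in\mathbb C[[\omega]]$ be the coefficient of $a^N$ in $\phi(\hat q(\omega;a),a)$. This is well defined because $a$ divides $\hat q$.

**Lemma 2.2.** *Consider a system of type $\mathcal B$ with a scalar output, assumed nonresonant in* **(b)** *and* **(d)**.

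**(a)** *There are a basis $\phi_1,\dots,\phi_M$ of $\mathcal J$ and numbers $\mu_i\in\mathbb C$ such that $\mathcal M_0\phi_i-\mu_i\phi_i$ and all $\mathcal M_\beta\phi_i$ with $\beta\ne0$ lie in the span of $\phi_1,\dots,\phi_{i-1}$.*

**(b)** *We have $Z(h)=m_N$, the constant term of $Z(\phi)$ is $e(\phi)$, and*
$$
XZ(\phi)=\sum_{\beta\in\mathcal B}l^\beta Z(\mathcal M_\beta\phi). \tag{2.5}
$$

**(c)** *$Y_N=0$ if and only if $e$ vanishes on $V$.*

**(d)** *If $e$ vanishes on an invariant subspace, so does $Z$. In particular, $Y_N=0$ implies $m_N=0$.*

The proof is in Appendix A. By **(d)**, the Volterra series always determines the moments. Our problem is the converse.

## 3. The independence condition and completeness

Let $K$ be a subfield of $\hat K$ that contains $\mathbb C$ and the components of $l$ and satisfies $XK\subset K$. One can always take the field generated by the components of $l,Xl,X^2l,\dots$. For a polynomial exosystem one can take $K=\mathbb C(\omega)$.

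**Definition 3.1.** Let $\mathcal F$ be the smallest subalgebra of $K$ with the following property:
$$
\text{if }F\in K,\ \mu\in\mathbb C,\text{ and }XF-\mu F\in\sum_{\beta\in\mathcal B}\mathcal F\,l^\beta,\text{ then }F\in\mathcal F. \tag{3.1}
$$
The exosystem satisfies the *independence condition* for $\mathcal B$ if the monomials $l^\beta$, $\beta\in\mathcal B$, are linearly independent over $\mathcal F$.

The algebra $\mathcal F$ has a concrete description. Call $F_1,\dots,F_r\in K$ a *chain* if
$$
XF_i=\mu_iF_i+\sum_{\beta\in\mathcal B}g_{i\beta}(F_1,\dots,F_{i-1})\,l^\beta,\qquad i=1,\dots,r, \tag{3.2}
$$
for some $\mu_i\in\mathbb C$ and finitely many nonzero polynomials $g_{i\beta}$. Chains can be concatenated, so the polynomials in members of chains form an algebra with the property (3.1). By induction on $i$, this algebra lies in $\mathcal F$, and hence equals $\mathcal F$.

Thus $\mathcal F$ collects the part of the exosystem that can be put, within $K$, in a triangular form driven by its own output. This is a triangular relative of linearization by output injection [10]. For a single input and unrestricted $\mathcal B$, the independence condition says that $l$ is not an algebraic function of that part.

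The goal of this section is the following characterization.

**Theorem 3.2.** *For a smooth exosystem and a set $\mathcal B$ with $0\in\mathcal B$, the following statements are equivalent.*

**(a)** *The independence condition for $\mathcal B$ holds.*

**(b)** *For every $N\ge1$, two nonresonant systems of type $\mathcal B$ have the same coefficient $m_N$ in (2.4) if and only if they have the same Volterra term $Y_N$.*

**(c)** *The exosystem is complete for type $\mathcal B$.*

**(d)** *No exponentially stable, nonresonant, polynomial system of type $\mathcal B$ with a nonzero Volterra series has zero moment at every gain.*

In particular, the independence condition does not depend on the choice of $K$. Taking $K$ small is what makes the theorem useful. For a polynomial exosystem, it turns a question about possibly divergent series, for systems of all orders, into a question about rational functions of $\nu$ variables.

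The idea of the proof is as follows. If $Z(\phi)=0$, then (2.5) gives $\sum_\beta l^\beta Z(\mathcal M_\beta\phi)=0$. If each term of this sum had to vanish separately, then $Z(h)=0$ would spread to all of $V$, and Lemma 2.2 would give $Y_N=0$. The next lemma separates the terms. On $K\otimes\mathcal J$, define
$$
\nabla(c\,\phi):=(Xc)\,\phi+c\sum_{\beta\in\mathcal B}l^\beta\mathcal M_\beta\phi,\qquad c\in K,\ \phi\in\mathcal J.
$$

**Lemma 3.3.** *Let $W\subset K\otimes\mathcal J$ be a $K$-subspace with $\nabla W\subset W$.*

**(a)** *The quotient $(K\otimes\mathcal J)/W$ has a $K$-basis in which the image of every element of $\mathcal J$ has its coordinates in $\mathcal F$.*

**(b)** *If the independence condition holds, then $W\cap\mathcal J$ is invariant.*

*Proof.* **(a)** Let $z_i$ be the image in the quotient of the element $\phi_i$ of Lemma 2.2**(a)**. Let $I$ be the set of indices $i$ for which $z_i$ is not a $K$-linear combination of $z_1,\dots,z_{i-1}$. Then $(z_j)_{j\in I}$ is a basis, and each $z_i$ is a combination of the basis vectors with $j\le i$. We show by induction on $i$ that the coefficients lie in $\mathcal F$. This is clear for $i\in I$, so let $i\notin I$ and write
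$$
z_i=\sum_{j\in I,\ j<i}c_jz_j,\qquad c_j\in K. \tag{3.3}
$$

Put $\mathcal U:=\sum_{\beta\in\mathcal B}\mathcal F\,l^\beta$, which is an $\mathcal F$-module. Lemma 2.2**(a)** and the induction hypothesis give, for every $r\le i$,
$$
\nabla z_r=\mu_rz_r+\sum_{j\in I,\ j<r}b_{rj}z_j,\qquad b_{rj}\in\mathcal U .
$$
Apply $\nabla$ to (3.3) and compare the coefficients of $z_j$. The result is
$$
Xc_j-(\mu_i-\mu_j)c_j=b_{ij}-\sum_{r\in I,\ j<r<i}c_rb_{rj}.
$$
If $c_r\in\mathcal F$ for all $r>j$, the right-hand side lies in $\mathcal U$, and (3.1) yields $c_j\in\mathcal F$. Descending induction on $j$ completes the step.

**(b)** Let $\phi\in W\cap\mathcal J$, and let $c_{\beta j}\in\mathcal F$ be the coordinates of the image of $\mathcal M_\beta\phi$. Since $\nabla\phi\in W$, we have $\sum_\beta c_{\beta j}l^\beta=0$ for each $j\in I$. The independence condition forces every $c_{\beta j}$ to vanish. Hence $\mathcal M_\beta\phi\in W$ for all $\beta$. ∎

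The converse rests on a construction carried out in Appendix B. The chain that witnesses a failure of the condition may be unstable and may have poles at $\omega=0$, so it cannot itself serve as the required system.

**Lemma 3.4.** *If the independence condition for $\mathcal B$ fails, there is an exponentially stable, nonresonant, polynomial system of type $\mathcal B$ whose Volterra series is nonzero and whose moment is zero at every gain.*

*Proof of Theorem 3.2.* Assume **(a)**. Apply Lemma 3.3**(b)** to the $K$-span $W$ of $h,\nabla h,\nabla^2h,\dots$. The space $W\cap\mathcal J$ is invariant and contains $h$, so it contains $V$. Since every $\nabla^jh$ lies in $K\otimes V$, we obtain
$$
\operatorname{span}_K\{\nabla^jh:j\ge0\}=K\otimes V. \tag{3.4}
$$
Extend $Z$ to a $K$-linear map from $K\otimes\mathcal J$ to $\hat K$. By (2.5), $Z\nabla=XZ$, so $Z(\nabla^jh)=X^jm_N$. If $m_N=0$, then $Z$ vanishes on $V$ by (3.4). Taking constant terms shows that $e$ vanishes on $V$, and $Y_N=0$ follows from Lemma 2.2**(c)**. Together with Lemma 2.2**(d)**, this proves **(b)**.

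Statement **(b)** implies **(c)** by (2.4). Statement **(c)** implies **(d)**, by comparison with a system whose output is zero. Finally, **(d)** implies **(a)** by Lemma 3.4. ∎

## 4. Complete polynomial exosystems

In this section $K=\mathbb C(\omega)$ whenever the exosystem is polynomial, and $\mathcal B$ is the set of all multi-indices. We first show that the terms of highest degree of $s$ can enforce completeness on their own.

**Theorem 4.1.** *Let $d\ge2$, let $s$ be a polynomial vector field of degree at most $d$ with $s(0)=0$, and let $l(\omega)=L\omega$ with $\operatorname{rank}L=n_u$.*

**(a)** *Suppose that*
$$
X_dF\notin\mathbb C[l]\quad\text{for every nonconstant quotient }F\text{ of two forms}. \tag{4.1}
$$
*Then $\mathcal F=\mathbb C$, and the exosystem is complete.*

**(b)** *If $\nu>n_u$, then (4.1) holds whenever the part of degree $d$ of $s$ avoids a certain countable union of proper algebraic sets. Hence, for Lebesgue almost every such part, the exosystem is complete for every choice of the terms of lower degree.*

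**(c)** *If $\nu=n_u$, the exosystem is not complete.*

*Proof.* **(a)** For a nonzero rational function $F=P/Q$, put $\deg F:=\deg P-\deg Q$, and let $F^*$ be the quotient of the leading forms of $P$ and $Q$. Suppose that $F$ is nonconstant and $XF-\mu F=p(l)$ for a polynomial $p$. If $F^*$ is constant, we replace $F$ by $F-F^*$, which has negative degree and satisfies an equation of the same kind. We may thus assume that $F^*$ is nonconstant.

Since $d\ge2$, the function $XF-\mu F$ differs from $X_dF^*$ by a function of degree less than $\deg F+d-1$. Therefore $X_dF^*$ is either zero or the leading form of $p(l)$. In both cases it lies in $\mathbb C[l]$, contrary to (4.1). So $\mathbb C$ has the property (3.1), and $\mathcal F=\mathbb C$. The monomials $l^\beta$ are linearly independent over $\mathbb C$ because $L$ has rank $n_u$, and Theorem 3.2 applies.

**(b)** We first exhibit one vector field that satisfies (4.1). Choose linear coordinates in which $l=(\omega_1,\dots,\omega_{n_u})$. Let $\gamma_1=1,\gamma_2,\dots,\gamma_{\nu-1}$ be real numbers that are linearly independent over $\mathbb Q$, and set
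$$
X_d\,\omega_i=\gamma_i\,\omega_1^{d-2}\omega_i\omega_\nu\quad(i<\nu),\qquad X_d\,\omega_\nu=\omega_1^{d-2}\omega_\nu(\omega_1+\omega_\nu).
$$
In the variables $\omega_1,\dots,\omega_{\nu-1}$ and $z:=\omega_\nu/\omega_1$, the equation $X_dF=p(l)$ becomes
$$
\Big(\frac{\partial}{\partial z}+\sum_{i<\nu}\gamma_i\omega_i\frac{\partial}{\partial\omega_i}\Big)F=\frac{p(l)\,\omega_1^{1-d}}{z}.
$$
Expand $F=\sum_\alpha F_\alpha(z)\omega^\alpha$ as an iterated Laurent series in $\omega_1,\dots,\omega_{\nu-1}$ with coefficients in $\mathbb C(z)$. Since $l$ does not involve $z$, we get
$$
F_\alpha'+(\gamma\cdot\alpha)F_\alpha=c_\alpha/z,\qquad c_\alpha\in\mathbb C .
$$
A finite pole of $F_\alpha$ would give the left-hand side a pole of order at least two. Hence $F_\alpha$ is a polynomial and $c_\alpha=0$. It follows that $F_0$ is constant, and that $F_\alpha=0$ for $\alpha\ne0$ because $\gamma\cdot\alpha\ne0$. This proves (4.1) for this vector field.

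For $i,j\ge0$, let $\Sigma_{ij}$ be the set of complex homogeneous vector fields of degree $d$ for which
$$
Q\,X_dP-P\,X_dQ=p(l)\,Q^2
$$
has a solution in forms $P,Q,p$ of degrees $i$, $j$, $i-j+d-1$, with $Q\ne0$ and $P/Q$ nonconstant. Here $p=0$ is allowed, and is required if the last degree is negative. Condition (4.1) fails exactly on the union of these sets. Each of them is constructible, by Chevalley's theorem on projections.

Each $\Sigma_{ij}$ is also closed in the Euclidean topology. Indeed, fix Hermitian norms on the spaces of forms. A solution can be normalized so that $\|Q\|=1$, so that $P\perp Q$ if $i=j$, and so that $\|(P,p)\|=1$. Along a convergent sequence in $\Sigma_{ij}$, a subsequence of normalized solutions converges. In the limit $P\ne0$, since $P=0$ would force $p=0$. The limit $P/Q$ is nonconstant because either $i\ne j$ or $P\perp Q$.

A closed constructible set is algebraic, and $\Sigma_{ij}$ is proper by the example above. Its real points therefore form a proper algebraic set, which has measure zero.

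**(c)** If $\nu=n_u$, then $X\omega_i\in\mathbb C[\omega]=\mathbb C[l]$ for all $i$. Hence $l_1\in\mathcal F$, and $1$ and $l_1$ are linearly dependent over $\mathcal F$. ∎

For instance, the proof shows that
$$
\dot\omega=S\omega+\begin{bmatrix}\omega_1\omega_2\\ \omega_1\omega_2+\omega_2^2\end{bmatrix},\qquad l(\omega)=\omega_1,
$$
is complete for every real $2\times2$ matrix $S$.

### 4.1. Completeness of a single moment

For the exosystems commonly used in moment matching, infinitely many gains are indispensable.

**Proposition 4.2.** *Consider a smooth exosystem with $n_u=1$, and assume that $(L,S)$ is observable or that $\nu=1$. For every finite set of gains, there is an exponentially stable, nonresonant, smooth system of order $\nu+1$ with a nonzero Volterra series and zero moment at these gains.*

*Proof.* Take $(d/dt+\kappa)^{\nu+1}v=u$ with state $x=(v,\dots,v^{(\nu)})$, where $\kappa>0$ avoids the countably many resonant values. For a gain $a\ne0$, consider the substitution $g\mapsto g\circ\hat q$ from $\mathbb R[[x]]$ to $\mathbb R[[\omega]]$.

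If $(L,S)$ is observable, the substitution is onto, because the linear part of $\hat q$ has the rows $aLS^i(S+\kappa I)^{-\nu-1}$ and so has rank $\nu$. If $\nu=1$, then either $\hat q=0$ or $\mathbb R[[\omega]]$ is a finite module over the image. Since $\mathbb R[[x]]$ has Krull dimension $\nu+1$, the substitution has a nonzero kernel in every case.

We may assume that the given gains are nonzero. Multiply one nonzero element of each of their kernels, and use Borel's theorem to choose a smooth $h$ with this product as its Taylor series. The moments at the given gains vanish. If $h_j$ is the nonzero form of lowest degree $j$ in $h$, then $Y_j[u](t)=h_j(x(t;1))$. This is not identically zero, because the state equation is controllable. ∎

Without these assumptions, one moment can suffice. Any complete exosystem gives an example once the gain is adjoined as a constant state. The next theorem attains the dimension two, which is minimal by Proposition 4.2. Its use of a scaling variable is reminiscent of Osgood's analytic map whose image lies in no analytic hypersurface [12].

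**Theorem 4.3.** *Two smooth single-input systems with hyperbolic linearizations, of arbitrary orders, have the same moment at the exosystem (1.2) if and only if they have the same Volterra series.*

We need the following computation, given in Appendix C.

**Lemma 4.4.** *For the exosystem (1.2), $\mathcal F=\mathbb C$.*

*Proof of Theorem 4.3.* Here $S=0$, so both systems are nonresonant and $k=\infty$. By Lemma 4.4 and Theorem 3.2, the exosystem is complete. The map $(\omega_1,\omega_2)\mapsto(a\omega_1,\omega_2)$ commutes with its flow and multiplies $l$ by $a$. By uniqueness of the formal solution,
$$
\hat m(\omega_1,\omega_2;a)=\hat m(a\omega_1,\omega_2;1).
$$
Agreement at the gain $1$ thus gives agreement at all gains, and hence equal Volterra series. The converse is Lemma 2.2**(d)**. ∎

## 5. Consequences of completeness

We now show how much of the moment is needed to determine a Volterra term, how the size of that term is read from the moment, and how Theorem 4.3 appears along one trajectory.

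### 5.1. Contact classes of finite order

When $k<\infty$, the moment of [13] retains only the Taylor coefficients of degree less than $k$. An explicit finite degree suffices for each Volterra term, and for fixed $N$ it is polynomial in the orders of the systems.

**Proposition 5.1.** *Let the exosystem be complete for type $\mathcal B$, with $s$ polynomial of degree at most $d$, where $d\ge1$, and with $l$ linear. Consider two systems of type $\mathcal B$ and of orders $n$ and $\bar n$. For $N\ge1$, put*
$$
R:=d\binom{n+\bar n+N+1}{N}^2 .
$$
*Assume that both systems are nonresonant up to order $R$, as is the case if both satisfy the strip condition with $k>R$. If their moments agree through degree $R$ at $R$ distinct nonzero gains, then their Volterra terms of orders $1,\dots,N$ agree.*

*Proof.* Since $R$ increases with $N$, it suffices to treat the term of order $N$. Pass to the difference system, for which $R=dM^2$. The series $\hat q$ and $Z(\phi)$ are defined modulo terms of degree greater than $R$, and Lemma 2.2**(b)** holds modulo such terms.

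The terms of $\hat m$ of degree at most $R$ are polynomials in $a$ of degree at most $R$. They vanish at $R+1$ points, including $a=0$. Hence $m_N$, and with it every $X^jm_N$, has no terms of degree at most $R$.

Take $K=\mathbb C(\omega)$. By induction on $j$, the coefficient of $x^\alpha a^i$ in $\nabla^jh$ is a polynomial in $\omega$ of degree at most $i+j(d-1)$. By (3.4), the elements $h,\dots,\nabla^{r-1}h$ form a basis of $K\otimes V$, where $r=\dim V\le M$. We may assume $r\ge1$. Their coefficient matrix has a nonzero minor $\Delta$ of size $r$, and
$$
\deg\Delta\le MN+(d-1)M(M-1)/2\le R .
$$
For $\phi\in V$, Cramer's rule gives $\Delta\phi=\sum_{j<r}\Delta_j\nabla^jh$ with polynomials $\Delta_j$. Applying $Z$, we find that $\Delta Z(\phi)$ has no terms of degree at most $R$. The constant term $e(\phi)$ of $Z(\phi)$ is therefore zero, and Lemma 2.2**(c)** gives $Y_N=0$. ∎

### 5.2. The Hankel rank of a Volterra term

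For a word $w=\beta_1\cdots\beta_r$ over $\mathcal B$, put $\mathcal M_w:=\mathcal M_{\beta_1}\cdots\mathcal M_{\beta_r}$. The *Hankel matrix* of $Y_N$ has the entries $e(\mathcal M_v\mathcal M_wh)$, indexed by pairs of words. It depends only on $Y_N$, by formula (A.1) below. For input-affine systems, its rank is the least dimension of a bilinear realization of $Y_N$ [9, Chapter 3].

**Proposition 5.2.** *Consider an exosystem as in Theorem 4.1***(a)***, or the exosystem (1.2), and a nonresonant system with a scalar output. The Hankel rank of $Y_N$ equals the least order of a nontrivial equation $\sum_jc_j(\omega)X^jm_N=0$ with polynomial coefficients.*

*Proof.* The Hankel rank is $\dim V-\dim V_0$, where $V_0$ is the largest invariant subspace of $V$ on which $e$ vanishes. Let $W$ be the kernel of $Z$ in $K\otimes\mathcal J$. Lemma 2.2**(d)** gives $V_0\subset W$. Conversely, $V\cap W$ is invariant by Lemma 3.3**(b)**, and $e$ vanishes on it. Hence $V_0=V\cap W$, and the rank is $\dim_{\mathbb C}Z(V)$.

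Since $\mathcal F=\mathbb C$, Lemma 3.3**(a)** shows that elements of $Z(\mathcal J)$ that are independent over $\mathbb C$ remain independent over $K$. By (3.4), the rank therefore equals $\dim_K\operatorname{span}_K\{X^jm_N:j\ge0\}$, which is the stated least order. ∎

### 5.3. A time-domain interpretation

For stable systems, the moment at the exosystem (1.2) is visible in the tail of one output trajectory. The initial state of the system need not be known.

**Proposition 5.3.** *Let $\omega(t)$ solve (1.2) with $\omega_1(0)>0$ and $\omega_2(0)>0$. Apply $u=\omega_1$ to two smooth single-input systems with Hurwitz linearizations, and let $y$ and $\bar y$ be the outputs along any two state trajectories that tend to the origin. The systems have the same Volterra series if and only if $y(t)-\bar y(t)=O(t^{-b})$ as $t\to\infty$ for every $b>0$.*

*Proof.* We have $t\,\omega_2(t)\to1$, and integration gives
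$$
\omega_1=c\,\Big(\frac{\omega_2}{1+\omega_2}\Big)^{\sqrt2}e^{\sqrt2/(1+\omega_2)},\qquad c>0.
$$
Hence $\omega_1^i\omega_2^j$ is asymptotic to a positive multiple of $t^{-(i\sqrt2+j)}$, and these exponents are distinct.

The error $z:=x-q_N(\omega)$ satisfies $\dot z=(A+o(1))z+O(t^{-N-1})$. Since $A$ is Hurwitz, $z=O(t^{-N-1})$. Thus $y(t)$ equals the Taylor polynomial of degree $N$ of $\hat m$ at $\omega(t)$, up to $O(t^{-N-1})$, and likewise for $\bar y$.

If the moments agree, then $y-\bar y=O(t^{-b})$ for all $b$. If they differ, the monomial of smallest exponent in their difference gives a nonzero leading term of $y-\bar y$. Theorem 4.3 completes the proof. ∎

The input in Proposition 5.3 is analytic. There is no conflict with the negative result of [15], which allows systems that contain a running clock.

## 6. Illustrative example

We compare three oscillators with the same linearization. Near the origin all their orbits are periodic, so the moment of a stable system describes its classical steady-state response.

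**Example 1.** Let $\omega=(\theta,\dot\theta)$ and $l=\theta$, and consider
$$
\ddot\theta=-\theta,\qquad\ddot\theta=-\theta-\theta^3,\qquad\ddot\theta=-\sin\theta .
$$

**Harmonic oscillator.** The pair $\dot\theta,\theta$ is a chain for $\mathcal B=\{0,1\}$, so $l\in\mathcal F$. The exosystem is not complete even for input-affine systems, in agreement with (1.1).

**A fact about the other two oscillators.** Let $E:=\mathbb C(\theta,\dot\theta)$ for the Duffing oscillator and $E:=\mathbb C(e^{i\theta},\dot\theta)$ for the pendulum. Let $E_0:=\{F\in E:XF=0\}$. With $\zeta=e^{i\theta}$, the energy levels are
$$
\dot\theta^2=2c-\theta^2-\tfrac12\theta^4\qquad\text{and}\qquad(\zeta\dot\theta)^2=\zeta^3+2c\zeta^2+\zeta .
$$
For all but finitely many $c$, their smooth completions are elliptic curves, on which $dt$ is a holomorphic differential without zeros. So $X$ raises the order of every pole by one. A function without poles on such a curve is constant, and we conclude:

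(∗) *If $F\in E$ and $XF-\mu F$ has at most simple poles on the generic level curve, then $F\in E_0$.*

**Duffing oscillator.** The function $\theta$ has simple poles. By (∗), the algebra $E_0$ has the property (3.1) for $K=E$ and $\mathcal B=\{0,1\}$. Hence $\mathcal F\subset E_0$. Since $\theta\notin E_0$, the exosystem is complete for input-affine systems.

It is not complete for all systems, because $\dot\theta,\theta$ is a chain as soon as $\mathcal B$ contains $0$, $1$, and $3$.

**Pendulum.** Take $K=E(\theta)$, and note that $\theta$ is transcendental over $E$. We show that $E_0$ has the property (3.1) for unrestricted $\mathcal B$. Suppose that $F\in K\setminus E_0$ and $XF-\mu F\in E_0[\theta]$. Expand $F=\sum_{j\le r}F_j\theta^j$ in descending powers of $\theta$, with $F_j\in E$ and $F_r\ne0$.

The coefficient of $\theta^r$ gives $XF_r-\mu F_r\in E_0$, so $F_r\in E_0$ by (∗). If $r=0$, we subtract $F_0$ from $F$ and repeat this step. We may thus assume $r\ne0$. The coefficient of $\theta^{r-1}$ then gives
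$$
XF_{r-1}-\mu F_{r-1}+rF_r\dot\theta\in E_0 .
$$
The poles of $\dot\theta$ are simple, so $F_{r-1}\in E_0$ by (∗). It follows that $\dot\theta\in E_0$, which is false. Hence $\mathcal F\subset E_0$, and the pendulum is complete. △

**Remark 6.1.** For exponentially stable systems, one swing of the pendulum is enough. Fix a nonconstant oscillation $\theta(t)$. Suppose that the small periodic response to $a\theta(t)$ has zero output for a sequence of nonzero gains tending to zero. We claim that every $Y_N$ vanishes.

Lemma 3.3 and (3.4) use only that $K$ is a differential field over $\mathbb C$. Take the field of functions of time generated by $\theta$, $e^{i\theta}$, and $\dot\theta$, with $X=d/dt$. The argument of Example 1 applies on this single level curve, where $\theta$ is transcendental over the elliptic functions because it has logarithmic singularities.

Define $Z$ with the periodic response in place of $\hat q$. It satisfies (2.5), so its values are analytic functions of time, and $Z(h)=0$. By (3.4), $Z$ vanishes on $V$. Now switch off the input. The functional $Z_t$ of Appendix A, formed with the resulting trajectory, continues to vanish on $V$, and it tends to $e$ by stability. Lemma 2.2**(c)** gives $Y_N=0$.

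One periodic waveform at one frequency thus determines the Volterra series, which sinusoids at all frequencies fail to do. △

## 7. Conclusion

The moments at one exosystem and infinitely many gains determine the Volterra series of all smooth nonresonant systems exactly when the independence condition holds. For such an exosystem, the family of moments is a nonlinear counterpart of the frequency response that, like the linear one, loses no information about the small-signal input-output map. Almost every nonlinear polynomial exosystem with a full-rank linear output and more states than outputs qualifies. For moment matching, this means that a model that matches at such an exosystem over a range of gains must reproduce the entire Volterra series.

The results concern exact data. We have not estimated the conditioning of the recovery, and we do not claim that the degree in Proposition 5.1 is optimal. It also remains open to characterize the exosystems at which a single moment suffices. Proposition 4.2 and Theorem 4.3 give an obstruction and an example of minimal dimension.

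## Appendix A. Proof of Lemma 2.2

**(a)** Decompose $\mathcal J$ according to the power of $a$. The operator $\mathcal M_0$ preserves each summand, and $\mathcal M_\beta$ raises the power of $a$ if $\beta\ne0$. List the summands by decreasing power of $a$, and triangularize $\mathcal M_0$ on each of them.

**(b)** The first two claims follow from (2.4) and $\hat q(0;a)=0$. By (2.3) and the chain rule,
$$
X\big[\phi(\hat q,a)\big]=\sum_\beta l^\beta a^{|\beta|}D_x\phi(\hat q,a)f_\beta(\hat q).
$$
Taking the coefficient of $a^N$ gives (2.5).

**(c)** Put $\mathcal M(u):=\sum_\beta u^\beta\mathcal M_\beta$, and let $Z_t(\phi)$ be the Taylor coefficient of $a^N$ in $\phi(x(t;a),a)$. The computation in **(b)** gives
$$
\dot Z_t=Z_t\circ\mathcal M(u(t)),\qquad Z_0=e,\qquad Y_N[u](t)=Z_t(h).
$$
This linear equation restricts to $V$. If $e$ vanishes on $V$, then so does $Z_t$, and $Y_N=0$.

Conversely, let $u$ take the values $v_1,\dots,v_r$ on successive intervals of lengths $t_1,\dots,t_r$. At the final time,
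$$
Y_N[u]=e\big(\exp(t_1\mathcal M(v_1))\cdots\exp(t_r\mathcal M(v_r))\,h\big). \tag{A.1}
$$
If this always vanishes, differentiate once in each $t_i$ at zero and compare monomials in $v_1,\dots,v_r$. We obtain $e(\mathcal M_{\beta_1}\cdots\mathcal M_{\beta_r}h)=0$ for all words, so $e$ vanishes on $V$.

**(d)** Let $e$ vanish on an invariant subspace $V'$. Replace $s(\omega)$ by $s(\omega)+\tau\omega$. In the recursion for $p_j$, the operator $X_1-A$ becomes $X_1+j\tau-A$. Every Taylor coefficient of $Z(\phi)$ is therefore a rational function of $\tau$ without a pole at $\tau=0$, and it suffices to prove the claim for $\tau>\|S\|+\|A\|+\max_i|\mu_i|$. For these $\tau$ the system is nonresonant.

Suppose that the restriction of $Z$ to $V'$ is nonzero, and let $Z^{(j)}$ be its nonzero part of lowest degree $j$ in $\omega$. Then $j\ge1$, and (2.5) gives
$$
(X_1+j\tau)Z^{(j)}=Z^{(j)}\mathcal M_0 .
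$$
On forms of degree $j$, the eigenvalues of $X_1+j\tau$ have real parts at least $j(\tau-\|S\|)$, which exceeds $\max_i|\mu_i|$. This Sylvester equation has only the zero solution, a contradiction. ∎

## Appendix B. Proof of Lemma 3.4

By assumption, there are a chain (3.2) and finitely many polynomials $b_\beta$, $\beta\in\mathcal B$, such that
$$
\sum_\beta b_\beta(F_1,\dots,F_r)\,l^\beta=0,
$$
while some $b_\beta(F_1,\dots,F_r)$ is nonzero.

**Step 1: one linear relation for all gains.** Introduce variables $\xi_0,\dots,\xi_r$, where $\xi_0$ will stand for $1/a$. On $\mathbb C[\xi_0,\dots,\xi_r]$, define the derivations
$$
\mathcal D_0:=\sum_{i=1}^r(\mu_i\xi_i+g_{i0})\frac{\partial}{\partial\xi_i},\qquad
\mathcal D_\beta:=\xi_0^{|\beta|}\sum_{i=1}^rg_{i\beta}\frac{\partial}{\partial\xi_i}\quad(\beta\ne0),
$$
where $g_{i\beta}=g_{i\beta}(\xi_1,\dots,\xi_{i-1})$. Give $\xi_0$ the weight one. Successively give $\xi_i$ a positive weight at least as large as the weighted degree of every $\xi_0^{|\beta|}g_{i\beta}$. Then no $\mathcal D_\beta$ raises the weighted degree.

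Let $\mathcal E$ be the smallest subspace that contains all $\xi_0^{|\beta|}b_\beta$ and is mapped into itself by all $\mathcal D_\beta$. By the choice of weights, it has a finite dimension $\rho\ge1$. Put
$$
\mathcal D(u):=\sum_\beta u^\beta\mathcal D_\beta|_{\mathcal E},\qquad b(u):=\sum_\beta u^\beta\xi_0^{|\beta|}b_\beta\in\mathcal E .
$$
For $a\ne0$, define $\zeta_a(\psi):=\psi(1/a,F_1,\dots,F_r)$ for $\psi\in\mathcal E$, and extend $\zeta_a$ to a $\hat K$-linear functional on $\hat K\otimes\mathcal E$. The chain equations and the assumed relation give
$$
\zeta_a\ne0,\qquad X\zeta_a(\psi)=\zeta_a(\mathcal D(al)\psi)\quad(\psi\in\mathcal E),\qquad\zeta_a(b(al))=0. \tag{B.1}
$$

**Step 2: filters with dependent moments.** For real $\kappa>\|\mathcal D(0)\|$, consider the following system on $\mathcal E$, regarded as a real vector space:
$$
\dot\eta=-(\kappa+\mathcal D(u))\eta+b(u). \tag{B.2}
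$$
For $u=0$ it has the exponentially stable equilibrium $(\kappa+\mathcal D(0))^{-1}b(0)$. After this point is moved to the origin, the system is polynomial and of type $\mathcal B$. Call $\kappa$ *admissible* if (B.2) is nonresonant and $-\kappa$ is not an eigenvalue of $X$ on $\hat K$.

Only countably many values fail to be admissible. This is clear for resonance. For the eigenvalues, let $X(P/Q)=cP/Q$ with nonzero series $P$ and $Q$. Their forms of lowest degree satisfy $X_1(P_0/Q_0)=cP_0/Q_0$. After common factors are cancelled, $P_0$ divides $X_1P_0$ and $Q_0$ divides $X_1Q_0$. Both are thus eigenvectors of $X_1$ on spaces of forms, and $c$ is a difference of two of countably many eigenvalues.

Let $\kappa$ be admissible, and let $\hat\eta_\kappa$ be the formal solution of the invariance equation for (B.2) at the gain $a\ne0$, with the equilibrium as its constant term. By (B.1) and (B.2),
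$$
X\zeta_a(\hat\eta_\kappa)=\zeta_a\big(X\hat\eta_\kappa+\mathcal D(al)\hat\eta_\kappa\big)=-\kappa\,\zeta_a(\hat\eta_\kappa).
$$
Hence $\zeta_a(\hat\eta_\kappa)=0$. All these vectors lie in one hyperplane of $\hat K\otimes\mathcal E$, so
$$
\det(\hat\eta_{\kappa_1},\dots,\hat\eta_{\kappa_\rho})=0 \tag{B.3}
$$
for all admissible $\kappa_1,\dots,\kappa_\rho$ and all $a\ne0$.

**Step 3: an input with independent responses.** For a right-continuous piecewise constant input $u$ on $[0,T)$, extended by zero to $t<0$, let $\Psi$ solve $\dot\Psi=\Psi\mathcal D(u)$, $\Psi(0)=I$. Choose $T$ and $u$ so that
$$
\mathcal E':=\operatorname{span}_{\mathbb C}\{\Psi(t)b(u(t)):0\le t<T\}
$$
has the largest possible dimension. No continuation of $u$ can enlarge $\mathcal E'$. Therefore
$$
\Psi(T)\exp(t_1\mathcal D(v_1))\cdots\exp(t_j\mathcal D(v_j))\,b(v)\in\mathcal E'
$$
for all $t_i\ge0$ and all input values $v_1,\dots,v_j,v$. Differentiating in the $t_i$ and comparing monomials gives $\Psi(T)\mathcal E\subset\mathcal E'$. Since $\Psi(T)$ is invertible, $\mathcal E'=\mathcal E$.

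The response of (B.2) to this input, starting from the equilibrium, is
$$
\eta_\kappa(T)=\Psi(T)^{-1}\int_{-\infty}^Te^{-\kappa(T-t)}\Psi(t)b(u(t))\,dt .
$$
Suppose that a complex linear functional annihilates $\eta_\kappa(T)$ for all admissible $\kappa$. These values are dense in a half-line. By continuity and the injectivity of the Laplace transform, the functional annihilates $\Psi(T)^{-1}\mathcal E'=\mathcal E$. Hence there are admissible $\kappa_1,\dots,\kappa_\rho$ for which the vectors $\eta_{\kappa_i}(T)$ form a basis of $\mathcal E$.

**Step 4: the system.** Run these $\rho$ filters in parallel, with the output
$$
y=\operatorname{Re}\det(\eta_{\kappa_1},\dots,\eta_{\kappa_\rho}),
$$
where the determinant is taken in the basis just found. The constant term of (B.3) shows that the output vanishes at the equilibrium. The system is exponentially stable, nonresonant, polynomial, and of type $\mathcal B$. Its moment is zero at every nonzero gain by (B.3), and trivially at $a=0$.

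For the input $au$, with $u$ from Step 3, the output $y(T;a)$ extends to an entire function of $a$. It equals $0$ at $a=0$ and $1$ at $a=1$. Some Volterra term is therefore nonzero. ∎

## Appendix C. Proof of Lemma 4.4

Write $w:=\omega_2$ and $\gamma:=\sqrt2$. Let $F\in\mathbb C(\omega_1,w)$ satisfy $XF-\mu F\in\mathbb C[\omega_1]$. We must show that $F$ is constant. Expanding $F=\sum_jF_j(w)\omega_1^j$ as a Laurent series in $\omega_1$ gives
$$
w^2(1+w)^2F_j'+(j\gamma w+\mu)F_j=c_j,\qquad c_j\in\mathbb C,\quad F_j\in\mathbb C(w). \tag{C.1}
$$
Comparison of pole orders yields three facts. The function $F_j$ has no pole outside $\{0,-1\}$, not even at infinity. A pole at $0$ requires $\mu=0$. A pole at $-1$ requires $\mu=j\gamma$.

Let $j\ne0$. The two requirements exclude each other, so $F_j$ has at most one pole $w_0\in\{0,-1\}$. If its order $r$ were at least two, the coefficient of $(w-w_0)^{1-r}$ in (C.1) would give $r=j\gamma$, which is impossible since $\gamma$ is irrational. Thus
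$$
F_j=b_0+\frac{b_1}{w-w_0},\qquad b_0,b_1\in\mathbb C .
$$
At infinity, the coefficient of $w^2$ in (C.1) gives $b_1=0$, and the coefficient of $w$ then gives $b_0=0$. Hence $F_j=0$.

Let $j=0$. If $\mu\ne0$, then $F_0$ has no poles and is constant. If $\mu=0$, then $F_0'=c_0w^{-2}(1+w)^{-2}$. The residue of this function at $0$ is $-2c_0$, and the derivative of a rational function has no residues. So $c_0=0$, and $F_0$ is again constant. ∎
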